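# A Penalty-Free Existence Proof for Variational-Hemivariational Inequalities on Star-Shaped Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the existence theorem of Migórski and Long for variational-hemivariational inequalities with a nonconvex constraint. The problem is posed in a reflexive Banach space $V$ compactly embedded in a Hilbert space $H$. The constraint is given by a closed subset of $H$ that is star-shaped with respect to a ball centered in $V$. The operator is pseudomonotone and strongly monotone, the locally Lipschitz potential satisfies a relaxed monotonicity condition with a smaller constant, and the convex potential is finite and lower semicontinuous. The proof uses no penalized problem and no theory of multivalued operators: if there were no solution, one application of Brouwer's theorem would give a contradiction. The same argument proves the second theorem of these authors, in which weak semicontinuity and coercivity replace monotonicity.

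**Keywords:** variational-hemivariational inequality; star-shaped set; Clarke's tangent cone; Minty's argument; Brouwer's theorem

**MSC:** 47J20; 49J40; 49J52; 47H10

## 1. Introduction

This paper concerns a variational-hemivariational inequality whose constraint set $K$ need not be convex. Given a reflexive Banach space $V$, an operator $A\colon V\to V^*$, a convex function $\varphi$, a locally Lipschitz function $j$ and $f\in V^*$, one looks for $u\in K$ with

$$\langle Au-f,v-u\rangle+j^0(u;v-u)+\varphi(v)-\varphi(u)\ge 0\quad\text{for all } v\in u+T_K(u). \tag{1}$$

The space $V$ is compactly embedded in a Hilbert space $H$. The set $K$ and the cone $T_K(u)$ are the traces on $V$ of a closed subset of $H$, star-shaped with respect to a ball, and of its Clarke tangent cone.

The cases $j=0$ and $\varphi=0$ go back to Naniewicz [1] and Naniewicz and Panagiotopoulos [2, Chapter 7]; see also Goeleven [3] for plates and [4] for evolution problems. The closest work is that of Migórski and Long [5], who proved two existence theorems for the full problem (1). The proofs in [1–3,5] use a penalty built from the distance function $d$ of the constraint set. The penalized problem is solved by surjectivity theorems for multivalued pseudomonotone operators in [1–3], and by Fan's KKM lemma in [5]. One then shows that its solution belongs to $K$ when the penalty parameter is small.

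Our aim is to prove both theorems of [5], under their original hypotheses, without any auxiliary problem. We call $v$ an improvement of $x$ in two cases: $x\in K$ and the left side of (1) is negative at $(x,v)$, or $x\notin K$ and $d^0(x;v-x)<0$. The improvements of $x$ form a convex set that does not contain $x$. We show that all points near a nonsolution have a common improvement. If there were no solution, a partition of unity would then produce a continuous self-map of a polytope without fixed points.

The individual devices are known. Lemma 1 is a weak form of [2, Lemma 7.2], and we prove it here. Step 1 uses Minty's argument [6] for bifunctions, as in Blum and Oettli [7]. Step 3 is Browder's partition of unity argument [8]. Using one improvement rule at feasible points and another at infeasible points is familiar from equilibrium theory in economics [9,10]. Tilting a tangent vector inwards is standard for epi-Lipschitz sets [11]. For related equilibrium theorems on compact nonconvex sets, see [12,13]. Our contribution is to combine these devices into a direct proof for (1).

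Section 2 lists the tools, and Section 3 states the main theorem. Its proof occupies Section 4. Section 5 derives the second theorem.

## 2. Basic Material

Throughout, $V$ is a real reflexive Banach space, continuously and compactly embedded in a Hilbert space $H$. The pairing of $V^*$ with $V$ is written $\langle\cdot,\cdot\rangle$.

**Definitions.** As in [5], we call $A\colon V\to V^*$ pseudomonotone if it maps bounded sets to bounded sets and the conditions $u_n\to u$ weakly and $\limsup\langle Au_n,u_n-u\rangle\le0$ imply

$$\limsup\langle Au_n,z-u_n\rangle\le\langle Au,z-u\rangle\quad\text{for all } z\in V.$$

For a locally Lipschitz function $h$ on a Banach space $X$, Clarke's directional derivative and subdifferential are

$$h^0(x;w)=\limsup_{y\to x,\ t\downarrow0}\frac{h(y+tw)-h(y)}{t},\qquad \partial h(x)=\{\zeta\in X^*\mid \zeta\le h^0(x;\cdot)\}.$$

**Standard facts.** We use only the following results without proof.

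- **(F1)** The function $h^0(x;\cdot)$ is finite, continuous and sublinear, and it is the support function of $\partial h(x)$. Moreover, $h^0$ is upper semicontinuous on $X\times X$. See [14, Propositions 2.1.1 and 2.1.2].
- **(F2)** A convex lower semicontinuous function $V\to\mathbb R$ is weakly lower semicontinuous and has a continuous affine minorant.
- **(F3)** A closed ball of $V$ is weakly compact, and its weak topology is the topology given by the norm of $H$. (The compact embedding is weak-to-norm continuous on the ball, and a continuous injection of a compact space into $H$ is a homeomorphism onto its image.)
- **(F4)** Brouwer's theorem: a continuous self-map of the convex hull of finitely many points has a fixed point.

**Star-shaped sets.** Our assumption on the constraint is the following.

$H(K)$: $K=K_0\cap V$, where $K_0\subset H$ is nonempty, closed and star-shaped with respect to a closed ball $\mathbb B(u_0,\varrho)$ of $H$, with $u_0\in V$ and $\varrho>0$. That is,

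$$(1-t)k+t\,\mathbb B(u_0,\varrho)\subset K_0\quad\text{for all } k\in K_0,\ t\in[0,1].$$

This is the standing assumption of [5]. It implies that $K$ is nonempty, closed and star-shaped in $V$. For $x\in H$ and $u\in K$ put

$$d(x)=\inf_{k\in K_0}\|x-k\|_H,\qquad T_K(u)=\{w\in V\mid d^0(u;w)=0\},$$

where $d^0$ is computed in $H$.

**Lemma 1.** *Under $H(K)$, we have $d^0(x;u_0-x)\le-\varrho$ for every $x\in H\setminus K_0$.*

**Proof.** Let $y\in H$, $k\in K_0$ and $0<t<1$. The set $K_0$ contains the ball of radius $t\varrho$ about $(1-t)k+tu_0$, and $y+t(u_0-y)$ lies within $\|y-k\|_H$ of its center. Taking the infimum over $k$ gives

$$d(y+t(u_0-y))\le\max\{d(y)-t\varrho,\,0\}.$$

Since $d(x)>0$, the maximum equals $d(y)-t\varrho$ for $y$ near $x$ and $t$ small. As $d$ is $1$-Lipschitz, for such $y$ and $t$ we get

$$d(y+t(u_0-x))-d(y)\le-t\varrho+t\|y-x\|_H.$$

Divide by $t$ and let $y\to x$, $t\downarrow0$. □

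## 3. Formulation of the Problem

**Problem 1.** *Find $u\in K$ satisfying (1).*

We keep the labels of [5] for the remaining hypotheses.

$H(A)$: The operator $A\colon V\to V^*$ satisfies:

- (a) $A$ is pseudomonotone;
- (b) $\langle Ax-Av,x-v\rangle\ge m_A\|x-v\|_V^2$ for all $x,v\in V$, with $m_A>0$.

$H(j)$: The function $j\colon V\to\mathbb R$ satisfies:

- (a) $j$ is locally Lipschitz;
- (b) $\|\zeta\|_{V^*}\le c_0+c_1\|x\|_V$ for all $x\in V$ and $\zeta\in\partial j(x)$, with $c_0,c_1\ge0$;
- (c) $j^0(x;v-x)+j^0(v;x-v)\le\alpha_j\|x-v\|_V^2$ for all $x,v\in V$, with $\alpha_j\ge0$.

$H(\varphi)$: The function $\varphi\colon V\to\mathbb R$ is convex and lower semicontinuous.

$H(f)$: $f\in V^*$.

The following is the main theorem of [5].

**Theorem 1.** *If $H(A)$, $H(j)$, $H(\varphi)$, $H(K)$ and $H(f)$ hold and $m_A>\alpha_j$, then Problem 1 has a solution.*

**Remark 1.** The proof below does not use the growth condition $H(j)$(b), so that condition can be omitted from Theorem 1.

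## 4. Proof of Theorem 1

For $x,v\in V$ put

$$G(x,v)=\langle Ax-f,v-x\rangle+j^0(x;v-x)+\varphi(v)-\varphi(x)$$

and

$$\Phi(x,v)=\begin{cases}G(x,v)&\text{if } x\in K,\\ d^0(x;v-x)&\text{if } x\notin K.\end{cases}$$

By (F1) and $H(\varphi)$, both functions are convex and lower semicontinuous in $v$, and they vanish at $v=x$.

**Step 1.** We establish two properties of $G$.

**(P1)** *There is $R>\|u_0\|_V$ such that $G(x,u_0)<0$ whenever $\|x\|_V>R$.*

Given this $R$, let $B=\{x\in V\mid\|x\|_V\le R+1\}$. We equip $B$ with the metric of $H$, and "near" refers to this metric. By (F3), $B$ is compact and its topology is the weak topology of $V$.

**(P2)** *If $\|u\|_V\le R$ and $G(u,z)<0$, then there is $s\in(0,1)$ such that $v=u+s(z-u)$ lies in $B$ and $G(x,v)<0$ for all $x\in B$ near $u$.*

Hypotheses $H(A)$(b) and $H(j)$(c) give

$$G(x,v)\le-G(v,x)-(m_A-\alpha_j)\|x-v\|_V^2\quad\text{for all } x,v\in V. \tag{2}$$

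Since $G(u_0,\cdot)$ has a continuous affine minorant and $m_A>\alpha_j$, taking $v=u_0$ proves (P1).

For (P2), let $z_n=u+(z-u)/n$. The sequence $(Az_n)$ is bounded, so $\langle Az_n,z_n-u\rangle\to0$. Pseudomonotonicity, (F1) and $H(\varphi)$ yield

$$\limsup G(z_n,z)\le G(u,z)<0.$$

Fix $n\ge2$ so large that $v=z_n$ lies in $B$ and $G(v,z)<0$, and put $s=1/n$. By convexity,

$$0=G(v,v)\le(1-s)G(v,u)+sG(v,z),$$

so $G(v,u)>0$. By (F2), $G(v,x)>0$ for all $x\in B$ near $u$. For these $x$, inequality (2) gives $G(x,v)<0$.

**Step 2.** We show that *if $u\in B$ does not solve Problem 1, then there is $v\in B$ such that $\Phi(x,v)<0$ for all $x\in B$ near $u$.*

The set $C=\{x\in K\mid\|x\|_V\le R\}$ is closed in $B$, because $K_0$ is closed in $H$ and closed balls of $V$ are weakly closed. By Lemma 1 and (P1), $\Phi(x,u_0)<0$ for all $x\in B\setminus C$. So if $u\notin C$, we take $v=u_0$.

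Let $u\in C$. Since $u$ is not a solution, $G(u,u+w)<0$ for some $w\in T_K(u)$. By convexity, $G(u,z)<0$ for $z=(1-\varepsilon)(u+w)+\varepsilon u_0$ with $\varepsilon\in(0,1)$ small. Property (P2) provides a point

$$v=u+aw+b(u_0-u)\in B,\qquad a=s(1-\varepsilon)>0,\quad b=s\varepsilon>0,$$

with $G(x,v)<0$ for all $x\in B$ near $u$. This settles the nearby points that lie in $K$.

For $x\notin K$, write $v-x=b(u_0-x)+aw+(1-b)(u-x)$. Sublinearity and Lemma 1 give

$$\Phi(x,v)\le-b\varrho+d^0\big(x;\,aw+(1-b)(u-x)\big).$$

The last term is upper semicontinuous in $x\in H$, and at $x=u$ it equals $a\,d^0(u;w)=0$. It is therefore less than $b\varrho$ near $u$. Hence $\Phi(x,v)<0$ also at the nearby points outside $K$.

**Step 3.** Suppose that Problem 1 has no solution. By Step 2 and compactness, there are finitely many sets

$$U_i=\{x\in B\mid\|x-y_i\|_H<\delta_i\},\qquad i=1,\dots,N,$$

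that cover $B$, and points $v_i\in B$ such that $\Phi(x,v_i)<0$ for $x\in U_i$. Divide each of the functions $\max\{\delta_i-\|x-y_i\|_H,0\}$ by their sum. This gives continuous functions $\theta_i\ge0$ on $B$ that add up to $1$, with $\theta_i>0$ only on $U_i$.

The map $x\mapsto\sum_i\theta_i(x)v_i$ sends $\operatorname{co}\{v_1,\dots,v_N\}\subset B$ continuously into itself. By (F4) it has a fixed point $x$. Convexity of $\Phi(x,\cdot)$ now gives

$$0=\Phi(x,x)\le\sum_{i=1}^N\theta_i(x)\,\Phi(x,v_i)<0,$$

a contradiction. □

## 5. Second Existence Result

The second theorem of [5] replaces $H(A)$ and $H(j)$ by the following hypotheses.

$H(A)_1$: The operator $A\colon V\to V^*$ and a constant $\alpha_A>0$ satisfy, for every $v\in V$:

- (a) $x\mapsto\langle Ax,v-x\rangle$ is weakly upper semicontinuous;
- (b) $\langle Ax,x-v\rangle\ge\alpha_A\|x\|_V^2$ whenever $\|x\|_V\ge m_v$, for some $m_v>0$.

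$H(j)_1$: Conditions $H(j)$(a) and $H(j)$(b) hold, and $x\mapsto j^0(x;v-x)$ is sequentially weakly upper semicontinuous for every $v\in V$.

**Theorem 2.** *If $H(A)_1$, $H(j)_1$, $H(\varphi)$, $H(K)$ and $H(f)$ hold and $\alpha_A>c_1$, then Problem 1 has a solution.*

**Proof.** Define $G$ and $\Phi$ as before. They are still convex in $v$ and vanish at $v=x$. Steps 2 and 3 therefore apply once (P1) and (P2) are checked.

By (F1) and $H(j)$(b), we have $j^0(x;u_0-x)\le(c_0+c_1\|x\|_V)\|x-u_0\|_V$. Together with $H(A)_1$(b) and an affine minorant of $\varphi$, this gives a constant $c$ such that

$$G(x,u_0)\le-(\alpha_A-c_1)\|x\|_V^2+c\,(1+\|x\|_V)\quad\text{for }\|x\|_V\ge m_{u_0}.$$

This proves (P1).

For (P2), choose any $s\in(0,1)$ with $v=u+s(z-u)\in B$. By convexity, $G(u,v)\le sG(u,z)<0$. The hypotheses and (F2) make $G(\cdot,v)$ sequentially weakly upper semicontinuous, hence upper semicontinuous on the metric space $B$. Thus $G(x,v)<0$ for all $x\in B$ near $u$. □

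## 6. Conclusions

Both existence theorems of [5] follow from the elementary Lemma 1, the textbook facts (F1)–(F3), and one use of Brouwer's theorem. The following parts of the proof in [5] are not needed:

- the penalized problem and its solution by the KKM lemma in the weak topology;
- the generalized pseudomonotonicity of $A+\partial j+\lambda^{-1}\partial d$, with the selection of subgradients and the passage to their weak limits;
- the boundedness and weak closedness of the KKM sets;
- the estimate uniform in the penalty parameter $\lambda$, and the proof that the penalty is exact.

The penalty proof can be shortened by quoting a general solvability theorem for the penalized problem, as in [1–3]. This moves the fixed point and compactness arguments into the quoted theorem, and one must still verify its hypotheses and prove exactness. Here $G$ and $d^0$ are never added, so no parameter is needed to balance them.
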